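# WHAT PREDICTIVE-IMPROVEMENT REWARDS COLLECT UNDER NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observation-deletion reward pays an agent when its earlier measurements help predict its later ones. On independent noiseless bits with an even budget, its maximizers are known to acquire half the attainable information. We extend this law to noisy reports. At every flip probability, up to an absolute additive constant, every adaptive maximizer acquires between $1/2$ and $0.95$ of the attainable information, and no more than a schedule of pairs. The fraction $1/2$ is sharp. At low noise we identify the optimal policy exactly for even budgets up to a constant over the flip probability, and determine the acquired information at every even budget with exponentially small error per query. We also find the sharp exchange rate: each nat of reward costs at least $5-2\sqrt6$ nats of information, compared with one nat for predetermined schedules. A one-bit stopping problem describes the whole tradeoff to within $1.7$ nats.

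## 1 INTRODUCTION

Suppose an agent has four measurements of unknown bits, and each report is wrong with probability $.05$. Four different bits give $1.979$ nats of information and no observation-deletion reward. Two predetermined pairs give $1.220$ nats of information and $.758$ nats of reward, so the reward equals the information forgone. Now let the agent stay with the first bit whenever its two reports disagree. It still acquires $1.220$ nats, but earns $.897$. Feedback has raised the credit without adding information.

Elmoznino et al. (2026) introduced this reward for in-context curiosity. Anonymous (2026, Proposition 1) determined its maximizers on independent noiseless bits. With an even budget and enough bits, they query in pairs and acquire half the attainable information. Reward plus information also never exceeds the information optimum. Both proofs count the bits that are queried twice. With noise, the reward depends on the reported values, and the example shows that the second statement fails. For adaptive policies under noise, that paper gives numerical optima through budget 20.

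We prove allocation laws for every flip probability and every budget. The proportional loss of information never disappears, and one half is the smallest long-run fraction over all flip probabilities. At low noise, pairing becomes a rule that queries a bit until one value leads by two reports. Feedback can make reward cheaper by a factor approaching $5+2\sqrt6$, and by no more.

## 2 Reward and acquisition under noise

The environment consists of $d\ge T$ independent fair bits $\theta_i\in\{-1,1\}$. At each of $T$ steps, a possibly randomized policy $\pi$ uses the history to choose a bit. The report $Y_k$ is that bit, flipped independently with probability $q\in(0,1/2)$. Let $P$ be the Bayesian law of the reports when the queried locations are treated as given. The expected reward and acquired information are

$$R=\mathbb E_\pi\sum_{1\le j<k\le T}\log\frac{P(Y_k\mid Y_{<k})}{P(Y_k\mid Y_{<k}\setminus Y_j)},\qquad U=I_\pi(\theta;h_T),\tag{1}$$

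where $h_T$ is the final history and logarithms are natural. This $R$ is the interventional reward $R(\pi,m_{\rm do})$ of Anonymous (2026).

Put $z=1-2q$, $Z=z^2$ and

$$\psi(x)=x\operatorname{artanh}x+\tfrac12\log(1-x^2)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$

Let $I_n$ be the information in $n$ reports of one bit. A fresh query gives $C=I_1=\psi(z)$ and no query gives more, so the information optimum is $TC$. A predetermined block of $n$ reports earns

$$r_n=nI_{n-1}-(n-1)I_n\tag{2}$$

(Anonymous, 2026, equation 7). A pair earns $J=\psi(Z)$ and acquires $I_2=2C-J$. Throughout, $b=1+\log2<1.7$.

## 3 How noise determines acquisition

### 3.1 The cost of confirmation survives every flip probability

The *lead* of a bit is the absolute value of the sum of its reports. The *win-by-two* policy queries one bit until its lead is two, then moves to a fresh bit.

**Proposition 1 (optimal allocation under noise).** Let $\pi$ maximize $R$ over all adaptive policies.

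(a) For every $q$ and $T$,

$$\tfrac12TC-b\;\le\;U\;\le\;T\min\Big\{\tfrac12I_2,\ \big(\sqrt6-\tfrac32\big)C\Big\}+b.\tag{3}$$

(b) Let $q\le1/20$, $N=\lfloor1/(5q)\rfloor$ and $\eta=N(4q)^{(N-1)/2}$. For every even $T$,

$$\big|U-\tfrac12TI_2\big|\le80\,\eta T.\tag{4}$$

If also $T\le N$, then $\pi$ follows win-by-two almost surely and $U=\tfrac12TI_2$ exactly.

Here $\sqrt6-3/2<.95$. As $q\to0$, both $C$ and $I_2$ tend to $\log2$. The fraction $1/2$ in (3) is therefore sharp, and part (b) recovers the noiseless law. At $q=.01$, every maximizer at every even budget acquires about $53.2\%$ of the optimum, and the error in (4) is below $10^{-10}$ nats per query. Part (a) also holds for policies within $\delta$ of the best reward, with $b+\delta$ in place of $b$.

Part (a) follows from the next two propositions. For part (b), disagreeing reports make later queries of the same bit more valuable, so ties should be resolved at once. A query beyond lead two earns less than the half pair it displaces, unless the bit already has a very long record. Appendix D gives both proofs and shows that the order $1/q$ of the exact range cannot be improved.

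### 3.2 Feedback lowers the price of credit

**Proposition 2 (exchange rate).** For every $q$, every $T$ and every adaptive policy,

$$U+(5-2\sqrt6)\,R\le TC.\tag{5}$$

No larger coefficient is valid for all $q$ and $T$. Predetermined schedules satisfy $U+R\le TC$, with equality for any schedule of single queries and pairs.

From the viewpoint of one bit, a policy is a stopping rule. Two martingales give two expressions for the information that this rule forgoes, and a combination of them bounds the reward at every stopping state. Nearly extremal policies use very noisy reports. They leave a bit when its lead after $n$ reports reaches $\sqrt{(3-\sqrt6)n}$. Appendix B contains the proof.

### 3.3 One bit determines the frontier

Consider a bounded, possibly randomized stopping time $\tau\ge1$ for the reports of one bit. Write $g_\tau$ for the reward of these reports and $\psi_\tau$ for the reduction in posterior entropy. Let $\mathcal K$ be the closure of the set of points $(\mathbb Eg_\tau,\mathbb E\psi_\tau)/\mathbb E\tau$. Randomization makes $\mathcal K$ convex. Let $\lambda$ be its largest first coordinate.

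**Proposition 3 (frontier).** Every policy has $(R,U)\in T\mathcal K$. For every $(r,u)\in\mathcal K$, some policy has $R\ge Tr-b$ and $U\ge Tu-\log2$. Moreover, $\lambda\ge C/2$, and every policy satisfies

$$U+\frac{J}{2\lambda}R\le TC.\tag{6}$$

Applying one stopping rule to successive bits gives the attaining policy. The bit left unfinished at the deadline costs a bounded amount, however noisy the reports are. Inequality (6) holds because a bit at lead one is worth more than a fresh bit. Appendix C proves these statements.

## 4 Related work and conclusion

**Predictive rewards.** The score (1) extends the reward of Azar et al. (2019), and Elmoznino et al. (2026) relate it to information gain. Anonymous (2026) is the closest work. It supplies the model, the noiseless law and frontier, and the reward identities recalled in Appendix A. Viteri et al. (2026) show that other intrinsic rewards can have maximizers that collect dominated evidence.

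**Repeated observations.** For a fixed schedule, $R$ is dual total correlation (Han, 1978) and $TC-U$ is total correlation. The last part of Proposition 2 thus says that the O-information (Rosas et al., 2019) of the reports is nonnegative. Liardi et al. (2026) study this sign in tree-structured models. Gorle and Weissman (2026) relate information and prediction when the number of reports is independent of their values. Our fixed-schedule argument uses a Fourier representation familiar in coding theory (Richardson and Urbanke, 2008).

**Stopping rules.** Win-by-two is a sequential probability ratio test (Wald, 1945), and $\lambda$ is a ratio index in the style of Gittins (1979). The number $3-\sqrt6$ and the square-root boundary come from the sharp fourth-moment inequality for stopped Brownian motion (Davis, 1976), which Wang (1991) extended to conditionally symmetric martingales. Our extremal example adapts that construction. Inequality (5) needs a separate argument because it holds at each fixed noise level with no remainder.

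Maximizing predictive credit forgoes a constant fraction of the information at every flip probability. The lower fraction $1/2$ and the exchange rate $5-2\sqrt6$ are sharp. We do not claim that the upper fraction $\sqrt6-3/2$ is sharp, and we do not treat dependent bits or time weights.

## A ONE-BIT IDENTITIES

### A.1 Reward and information

Put $a=\operatorname{artanh}z$ and $c=\log\cosh a=-\frac12\log(1-Z)$. For an integer $s$, define

$$m_s=\tanh(as),\qquad \ell_s=\log\cosh(as),\qquad p_s=\frac{1-zm_s}2,\qquad t_s=\frac{sm_s}z.$$

Let $S_n$ be the sum of the first $n$ reports of one bit. A string with sum $s$ has probability $2^{-n}e^{\ell_s-nc}$. It gives posterior mean $m_s$ and entropy reduction $\psi(m_s)=asm_s-\ell_s$. Also,

$$\Pr(S_{n+1}=s\pm1\mid S_n=s)=\frac{1\pm zm_s}2=\frac{\cosh(a(s\pm1))}{2\cosh a\cosh(as)}.\tag{A.1}$$

Deleting a report does not affect predictions of other bits. By the chain rule, the terms of (1) belonging to one bit with reports $y$ sum to $\sum_j\log P(y_j\mid y_{-j})-\log P(y)$ (Anonymous, 2026, equation I.2). This equals

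$$g(n,s)=(n-1)\ell_s-\tfrac{n+s}2\ell_{s-1}-\tfrac{n-s}2\ell_{s+1}=\beta_s-n\alpha_s,\tag{A.2}$$

where

$$\beta_s=s\operatorname{artanh}(zm_s)-\ell_s,\qquad \alpha_s=\tfrac12\log\frac{1-Zm_s^2}{1-Z}=\tfrac12\log\Big(1+\frac{\sinh^2a}{\cosh^2(as)}\Big).$$

Convexity of $\log\cosh$ gives $\ell_{s\pm1}\ge\ell_s\pm am_s$. It also gives $g(|s|,s)\ge0$, hence $\beta_s\ge0$. Therefore

$$-n\alpha_s\le g(n,s)\le\psi(m_s)\le\log2.\tag{A.3}$$

Write $\mathrm{kl}$ for Bernoulli relative entropy. At lead $s\ge0$, with $k=(n-s)/2$ minority reports, the next query has conditional expected reward

$$\rho(k,s)=(k+s)\,\mathrm{kl}(p_s,p_{s-1})+k\,\mathrm{kl}(p_s,p_{s+1})\tag{A.4}$$

(Anonymous, 2026, equation B.5). This is nonnegative and increasing in $k$. The same query has conditional information $C-\psi(zm_s)$.

### A.2 Policies as stopping times

For a bounded stopping time $\tau\ge0$, define the forgone information

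$$L(\tau)=\mathbb E[\tau C-\psi_\tau]=\mathbb E\sum_{n<\tau}\psi(zm_{S_n}).$$

Draw the policy's random seed and an infinite report sequence for each bit in advance. Given the seed and the other sequences, the number $\tau^i$ of queries to bit $i$ is a bounded stopping time for its own sequence. It is either identically zero or at least one. We have

$$R=\sum_i\mathbb Eg_{\tau^i},\qquad U=\sum_i\mathbb E\psi_{\tau^i},\qquad T=\sum_i\mathbb E\tau^i,\qquad TC-U=\sum_iL(\tau^i).\tag{A.5}$$

The process $t_{S_n}-n$ is a martingale, because it is the conditional expectation of $\theta S_n/z-n$ given the reports. Put $u_n=nc-\ell_{S_n}$. Then $e^{u_n}$ is the likelihood ratio of independent fair signs to the true reports, so it is a martingale of mean one. Since $C=az-c$, optional stopping gives

$$\mathbb E\tau=\mathbb Et_{S_\tau},\qquad L(\tau)=-\mathbb Eu_\tau=\mathbb E[e^{u_\tau}-1-u_\tau]=\mathbb ED_{S_\tau},\tag{A.6}$$

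where $D_s=\ell_s-ct_s$. Note that $D_0=D_{\pm1}=0$.

The first time $\tau_s$ at which the lead reaches $s\ge1$ has finite mean. Truncation gives $\mathbb E\tau_s=t_s$, $L(\tau_s)=D_s$ and

$$\lambda\ge\lambda_s:=\beta_s/t_s-\alpha_s.$$

We also use the following termwise comparison of power series:

$$\frac{\operatorname{artanh}y}y-\frac{\operatorname{artanh}x}x\le\frac12\log\frac{1-x^2}{1-y^2},\qquad 0<x\le y<1.\tag{A.7}$$

## B THE EXCHANGE RATE

### B.1 Information forgone in reaching a lead

**Lemma.** For $s\ge2$ and $w=m_{s-1}m_{s+1}$,

$$(6-w)D_s\ge\tfrac12(1+Z)Zt_sw.\tag{B.1}$$

*Proof.* For $|j|\le s$, the expected number of visits to $j$ before $\tau_s$ is

$$v_j=\frac{\cosh(aj)\sinh(a(s-|j|))}{z\cosh(as)}.$$

Indeed, this vanishes at $\pm s$ and solves the balance equations for (A.1) with a unit source at zero. For $1\le j<s$,

$$\frac{2v_j}{t_s}=\frac{2(s-j)}{s^2}+e_j,\qquad e_j=\frac1s\Big[\frac{\sinh(a(s-2j))}{\sinh(as)}-\frac{s-2j}s\Big].$$

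Here $e_{s-j}=-e_j$, and convexity of $\sinh$ gives $e_j\le0$ for $j\le s/2$. As $m_j^2$ increases, $\sum_je_jm_j^2\ge0$. Using $\psi(x)\ge x^2/2$, we obtain

$$D_s=\sum_{j=1}^{s-1}2v_j\psi(zm_j)\ge\tfrac12Zt_s\mu,\qquad \mu=\sum_{j=1}^{s-1}\frac{2(s-j)}{s^2}m_j^2.$$

Thus (B.1) follows from $6/w-1/\mu\ge1+Z/\mu$. Since $\mu\ge Z(s-1)/s$, it suffices to prove

$$\frac6w-\frac1\mu\ge\frac{2s-1}{s-1}.\tag{B.2}$$

For $s=2$, we have $\mu=Z/2$ and $w=Z(3+Z)/(1+3Z)$. The left side is $16/(3+Z)>3$.

For $s\ge3$, put $Q_j=j^2(m_j^{-2}-2/3)>0$. This sequence increases. To see this, note that the derivative of $x^2(\coth^2x-2/3)$ has the sign of

$$\cosh x\,(\sinh x\cosh x-x)-\tfrac23\sinh^3x=2\int_0^x\sinh^2y\,(\cosh x-\cosh y)\,dy>0.$$

With $Q=Q_{s-1}$, Cauchy–Schwarz gives

$$\frac{s^2-1}w\ge\sqrt{\big(Q+\tfrac23(s-1)^2\big)\big(Q+\tfrac23(s+1)^2\big)}\ge Q+\tfrac23(s^2-1).$$

The weights $\omega_j=12(s-j)j^2/(s^2(s^2-1))$, for $1\le j<s$, sum to one and satisfy $\sum_j\omega_jj^2=(2s^2-3)/5$. Jensen's inequality gives

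$$\frac{s^2-1}{6\mu}=\Big(\sum_j\omega_j\frac{m_j^2}{j^2}\Big)^{-1}\le\sum_j\omega_j\frac{j^2}{m_j^2}\le Q+\frac23\cdot\frac{2s^2-3}5.$$

Subtracting yields $6/w-1/\mu\ge4(3s^2-2)/(5(s^2-1))$. This implies (B.2), because $(2s+1)(s-3)\ge0$. ∎

### B.2 Proof of the adaptive inequality

Put $\Delta_s=\alpha_1-\alpha_s$. Since $\alpha_1+c=\operatorname{artanh}Z$, equations (A.2) and (A.6) give, with $S=S_\tau$,

$$\begin{aligned}\mathbb Eg_\tau+L(\tau)&=\mathbb E\big[\tau\Delta_S+S\operatorname{artanh}(zm_S)-t_S\operatorname{artanh}Z\big]\\&\le\mathbb E[(\tau+Zt_S)\Delta_S].\end{aligned}\tag{B.3}$$

For $S\ne0$, the inequality is (A.7) at $(x,y)=(Z,z|m_S|)$, multiplied by $Zt_S$. For $S=0$, the two integrands agree.

We claim that at every state $(n,s)$, with $u=nc-\ell_s$,

$$(n+Zt_s)\Delta_s\le\sqrt6\,(e^u-1-u)+(6+\sqrt6)D_s.\tag{B.4}$$

If $|s|\le1$, then $\Delta_s\le0$ and $D_s=0$, so the claim holds. By symmetry, take $s\ge2$. Put $y=\Delta_s/c>0$ and

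$$w=m_{s-1}m_{s+1}=\frac{m_s^2-Z}{1-Zm_s^2}.$$

Then $\Delta_s=\frac12\log(1+Zw)\le Zw/2$. As $c\ge Z/2$, we have $y\le w$. The left side of (B.4) equals

$$uy+D_sy+(1+Z)t_s\Delta_s.$$

By (B.1), the last two terms total at most $6D_s$.

For the first term, $Zt_s=szm_s\ge m_s^2\ge w$, so (B.1) also gives $12D_s\ge w^2\ge y^2$. If $u\ge0$, then

$$uy\le\frac{\sqrt6}2u^2+\frac{y^2}{2\sqrt6}\le\sqrt6\,(e^u-1-u)+\sqrt6\,D_s.$$

If $u<0$, the same final bound holds because $uy<0$. This proves (B.4).

Taking expectations and using (A.6) and (B.3) gives $\mathbb Eg_\tau\le(5+2\sqrt6)L(\tau)$. Summing by (A.5) proves (5).

### B.3 Sharpness

Apply a fixed stopping rule $\tau\le T$ to the first bit, and spend the remaining queries on distinct fresh bits. Then $R=\mathbb Eg_\tau$ and $TC-U=L(\tau)$.

Let $z\to0$. A query at state $(n,s)$ earns $nz^4/2+o(z^4)$ by (A.4), and forgoes $s^2z^4/2+o(z^4)$. The report law tends to that of simple random walk, whose expectation we write as $\mathbb E_0$. Hence

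$$\frac R{TC-U}\longrightarrow\frac{\mathbb E_0\sum_{n<\tau}n}{\mathbb E_0\sum_{n<\tau}S_n^2}=3\,\frac{\mathbb E_0\tau^2-\mathbb E_0\tau}{\mathbb E_0S_\tau^4-\mathbb E_0\tau}.\tag{B.5}$$

Put $\kappa=3-\sqrt6$ and $\sigma=\inf\{n\ge100:S_n^2\ge\kappa n\}$. We claim that $\mathbb E_0\sigma^2=\infty$.

Suppose otherwise, and condition on $S_{100}=0$. Then $|S_n|\le\sqrt{\kappa n}+1$ for $100\le n\le\sigma$, so $\kappa\le S_\sigma^2/\sigma\le3/4$. Dominated convergence permits optional stopping of the martingales

$$S_n^2-n,\qquad S_n^4-6nS_n^2+3n^2+2n.$$

The first bounds the conditional mean of $\sigma$ by $400$. The second equals $30200$ at time $100$. At time $\sigma$ it is at most $2\sigma$, because $x^2-6x+3\le0$ on $[\kappa,3/4]$. This gives $30200\le800$, a contradiction.

Now take $\tau=\min(\sigma,T)$ and let $T\to\infty$. Then $\mathbb E_0\tau^2\to\infty$ and $|S_\tau|\le\sqrt{\kappa\tau}+100$. Minkowski's inequality gives $\mathbb E_0S_\tau^4\le(\kappa^2+o(1))\mathbb E_0\tau^2$, and $\mathbb E_0\tau=o(\mathbb E_0\tau^2)$. The right side of (B.5) therefore has lower limit at least $3/\kappa^2=5+2\sqrt6$.

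### B.4 Predetermined schedules

The function $f(x)=\cosh x\,[\log2-\psi(\tanh x)]$ decays exponentially and satisfies $f-f''=\operatorname{sech}x$. Fourier inversion gives

$$f(x)=\int_{\mathbb R}\cos(\omega x)\,d\nu,\qquad d\nu=\frac{d\omega}{2(1+\omega^2)\cosh(\pi\omega/2)}.$$

The measure $\nu$ has mass $f(0)=\log2$. With $\xi=\cos(a\omega)/\cosh a$,

$$\log2-I_n=\frac{\mathbb E_0f(aS_n)}{\cosh^na}=\int\xi^n\,d\nu.\tag{B.6}$$

For $n\ge2$, equation (2) now gives

$$nC-I_n-r_n=\int\big[(n-2)(1-\xi^n)-n\xi(1-\xi^{n-2})\big]\,d\nu.$$

The integrand is nonnegative for $-1\le\xi\le0$. For $\xi=e^{-2y}$, it equals $2\xi^{n/2}[(n-2)\sinh(ny)-n\sinh((n-2)y)]\ge0$. Thus $I_n+r_n\le nC$, with equality for $n\le2$. Summing over bits completes Proposition 2. ∎

## C THE FRONTIER AND THE BEST REWARD RATE

### C.1 Attaining the frontier

Equation (A.5) writes $(R,U)/T$ as a convex combination of points of $\mathcal K$.

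Conversely, take a bounded $\tau\ge1$ with rates $(r,u)$ and apply it to successive bits. If the bit receiving query $T$ were allowed to finish, Wald's identity would give reward at least $Tr$ and information at least $Tu$. Interrupting that bit at state $(n,s)$ loses at most $\log2$ of information. By (A.3), it loses at most $\log2+n\alpha_s$ of reward. It remains to show that $\mathbb E[n\alpha_s]\le1$.

Let $W_k=n\operatorname{sech}(as)$ for the bit just queried at step $k$, with $W_0=0$. By (A.1), a query multiplies the conditional mean of $\operatorname{sech}(as)$ by $1/\cosh a$. Whether or not the policy changes bits,

$$\mathbb EW_{k+1}\le\frac{\mathbb EW_k+1}{\cosh a},\qquad\text{so}\qquad\mathbb EW_k\le\frac1{\cosh a-1}.$$

For $x=\operatorname{sech}(as)\in[0,1]$, convexity gives

$$\alpha_s\le\sqrt{1+x^2\sinh^2a}-1\le(\cosh a-1)x.$$

Hence $\mathbb E[n\alpha_s]\le1$. At fixed $d$ and $T$ the attainable pairs $(R,U)$ form a compact set, so the result extends to limit points of $\mathcal K$.

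### C.2 The reward rate is at least $C/2$

We exhibit a threshold $s$ with $\lambda_s\ge C/2$.

**Case $Z\ge1/2$.** Substitution gives

$$4\lambda_2=(3-Z)\log(1+Z)-(1-Z)\log(1+3Z).$$

Differentiate twice in $Z$ and use $(1+Z)/(1+3Z)\le3/5$:

$$4\lambda_2''=\frac{15+9Z}{(1+3Z)^2}-\frac{5+Z}{(1+Z)^2}\le\frac{.4+2.24Z}{(1+Z)^2}\le.69.$$

The series for $C$ gives $2C''\ge2(\frac16+\frac1{10}+\frac3{56}+\frac1{36})>.69$. Thus $\lambda_2-C/2$ is concave on $[1/2,1]$. It vanishes at $Z=1$. At $Z=1/2$, we have $\lambda_2>.1388$ and $C/2<.1384$. It is therefore nonnegative throughout.

**Case $Z\le1/2$.** Put $\zeta=\sinh^2a=Z/(1-Z)\le1$. We first show that

$$az\ge(2+\zeta/4)C.\tag{C.1}$$

The difference is a power series in $Z$ starting at $Z^2$, with $k$th coefficient

$$\frac{k-1}{k(2k-1)}-\frac14\sum_{j=1}^{k-1}\frac1{2j(2j-1)}.$$

For $k\ge3$, this is at most $2/15-7/48<0$. The difference divided by $Z^2$ thus decreases. At $Z=1/2$, we have $az>.6232$ and $2.25\,C<.6225$, which proves (C.1).

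Write $x=as$ and $m=\tanh x$. Inequality (A.7), applied to $zm\le z$, gives $\psi(m)-\beta_s\le Zt_s\alpha_s$. Also,

$$(1+Z)\alpha_s\le\tfrac12(1+Z)\zeta(1-m^2)\le C(1+2\zeta)(1-m^2).$$

Since $t_s=xm/(az)$, these bounds and (C.1) give $\lambda_s/C-\frac12\ge F(x,\zeta)/(xm)$, where

$$F(x,\zeta)=(2+\zeta/4)\psi(m)-xm\big[\tfrac12+(1+2\zeta)(1-m^2)\big].$$

The function $F$ is affine in $\zeta$. Direct evaluation, with both coefficients rounded down, gives:

| $x$ | $m$ | Lower bound on $F(x,\zeta)$ |
|---|---|---|
| $x_1=\frac12\log41\approx1.857$ | $20/21$ | $.112-.184\zeta$ |
| $x_2=\log8\approx2.079$ | $63/65$ | $.097-.091\zeta$ |
| $x_3=\frac12\log149\approx2.502$ | $74/75$ | $.006+.032\zeta$ |
| $x_4=\frac12\log199\approx2.647$ | $99/100$ | $-.039+.061\zeta$ |

With $y=xm$,

$$\frac{\partial_x^2F}{1-m^2}=(2+\zeta/4)(1-2y)-(1-y)-(1+2\zeta)\big[y(12m^2-8)+2-6m^2\big].$$

For $x\ge x_1$, we have $y\ge1.75$ and $m^2\ge.9$, so this is negative. Concavity gives $F\ge0$ on the rectangles

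$$[x_1,x_3]\times[0,\tfrac9{16}],\qquad[x_2,x_3]\times[0,1],\qquad[x_2,x_4]\times[\tfrac23,1].$$

If $a\le\log2$, then $\zeta\le9/16$, and $[x_1,x_3]$ contains a multiple of $a$. For $a\le.64$ this follows from its length, and otherwise it contains $3a$.

If $a>\log2$, take $s=3$. Then $x_2<3a\le3\operatorname{arsinh}1<x_4$. If also $3a>x_3$, then $\zeta>a^2>2/3$. In every case $(as,\zeta)$ lies in one of the rectangles, so $\lambda\ge C/2$.

### C.3 Leaving a bit at lead one

We show that every bounded stopping time satisfies

$$\mathbb E[g_\tau-\lambda\tau]\le-\lambda\Pr(|S_\tau|=1).\tag{C.2}$$

By (A.3), rules with reward rate at least $\lambda/2$ have mean length at most $2\log2/\lambda$. For each $\epsilon>0$, some bounded $\sigma\ge1$ therefore has $\mathbb E[g_\sigma-\lambda\sigma]\ge-\epsilon$. We may take $\sigma$ symmetric, by multiplying its input by an independent fair sign.

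On the event $|S_\tau|=1$, extend $\tau$ as $\sigma$ would continue after a first report $S_\tau$. The future sums have the same law in both situations. The minority count is at least as large in the extension, so its expected rewards (A.4) are at least as large. The first query of $\sigma$ earns nothing. The extension thus adds at least

$$\mathbb Eg_\sigma-\lambda(\mathbb E\sigma-1)\ge\lambda-\epsilon$$

to the conditional mean of reward minus $\lambda$ times length. For the extended rule, the overall mean of this quantity is nonpositive by the definition of $\lambda$. Letting $\epsilon\to0$ proves (C.2).

Let $O$ count the bits that a policy leaves at lead one. Summing (C.2) gives $\mathbb EO\le T-R/\lambda$. A query at lead zero is either followed by a query of that bit at lead one, or leaves a bit counted in $O$. At least $(T-O)/2$ queries are therefore made at a positive lead. Each forgoes at least $\psi(zm_1)=J$, so

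$$TC-U\ge\tfrac12J(T-\mathbb EO)\ge\frac{JR}{2\lambda}.$$

This proves (6) and completes Proposition 3. ∎

## D REWARD MAXIMIZERS

### D.1 Every flip probability

Proposition 3 shows that a maximizer has $R\ge\lambda T-b\ge TC/2-b$. By (A.3), $U\ge R$, which gives the lower bound in (3).

Pairs show that $\lambda\ge J/2$. Substituting $R\ge\lambda T-b$ into (6) thus gives $U\le TI_2/2+b$. Substituting $R\ge TC/2-b$ into (5) gives $U\le(\sqrt6-\frac32)TC+b$. A reward shortfall $\delta$ replaces $b$ by $b+\delta$ in each step.

### D.2 Low noise

Assume $q\le1/20$ and $T$ even. We bound the sum of the conditional rewards (A.4) by assigning each part of it to a query.

**Late queries.** Call a query *late* if its bit already has at least $N$ reports, and *early* otherwise. At most $T$ bits are opened, and whether a bit is opened is independent of its own reports. The rewards (A.4) are nonnegative. By (A.3), (2) and (B.6), the late queries of an opened bit earn in expectation at most

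$$\log2-r_N\le N(\log2-I_{N-1})\le N\cosh^{-(N-1)}a\le\eta,$$

since $\cosh^{-2}a=4q(1-q)$. All late queries together earn at most $\eta T$. There are none if $T\le N$.

**Elementary bounds.** We have $p_1=2q(1-q)$ and $q\le p_s\le p_2\le q+q^2$ for $s\ge2$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ gives, for $s\ge2$,

$$\mathrm{kl}(p_s,p_{s-1})\le\mathrm{kl}(q,p_1)\le q/2,\qquad\mathrm{kl}(p_s,p_{s+1})\le\mathrm{kl}(p_2,q)\le q/2.$$

An early query at lead at least two thus earns at most $qN/2$.

At lead $s\in\{0,1\}$, the reward is $J\mathbf 1\{s=1\}+k\gamma_s$, where

$$\gamma_s=\mathrm{kl}(p_s,p_{s-1})+\mathrm{kl}(p_s,p_{s+1})>0.$$

Comparing coefficients of $k$ in (A.4) and in the expected increment of (A.2) gives $\gamma_s=2(\alpha_s-\mathbb E\alpha_{s'})$, where $s'$ is the next lead. The expected sum of $\gamma$ from lead one until lead two therefore telescopes to

$$2(\alpha_1-\alpha_2)\le\log(1+Z)\le\log2.\tag{D.1}$$

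Let $\Phi(h)$ be the expected sum of $\gamma$ from lead zero until lead two is reached or $h$ queries are made. It is strictly increasing in $h$.

**Assigning the terms $k\gamma_s$.** Within one bit's own query sequence, call a maximal run at lead zero or one a *spell*. The count $k$ rises exactly when the lead falls. During a spell, it equals its starting value plus the number of ties created so far in that spell. We assign these two parts separately for early queries.

The starting value is zero in a bit's first spell. A later spell is started by a query at lead two. If that query has $n\le N-1$ previous reports, it starts a spell with probability $p_2$ and with starting value $n/2$. By (D.1), the expected amount assigned to it is at most $p_2(n/2)\log2\le(qN/2)\log2$. Including its direct reward, each early query at lead at least two accounts for at most

$$\tfrac12qN(1+\log2)<.17.$$

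A query at lead one at time $t$ creates a tie with probability $p_1$. The rest of that spell has at most $T-t$ queries, so the expected amount assigned to this query is at most $p_1\Phi(T-t)$.

Let $K_0,K_1,K_2$ count all queries at lead zero, one and at least two. Let $T_1<T_2<\cdots$ be the times of the queries at lead one. We have shown that

$$R\le\mathbb E\sum_{i=1}^{K_1}\big[J+p_1\Phi(T-T_i)\big]+.17\,\mathbb EK_2+\eta T.\tag{D.2}$$

**Counting queries.** Each query at lead one has its own predecessor on the same bit, made at lead zero or two. Hence $T_i\ge2i$, $K_1\le T/2$ and $\mathbb EK_1\le\mathbb EK_0+p_2\mathbb EK_2$. Since $J\ge\psi(.81)>.379$ and $1-p_2\ge.9475$,

$$\Lambda:=J\,\mathbb E[T/2-K_1]\ge\tfrac12J(1-p_2)\,\mathbb EK_2\ge.179\,\mathbb EK_2.$$

Win-by-two has $T_i=2i$ and pursues every tie immediately, so it earns exactly

$$R^\circ=\sum_{i=1}^{T/2}\big[J+p_1\Phi(T-2i)\big].$$

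For a maximizer, (D.2) gives $R^\circ\le R\le R^\circ-\Lambda+.17\,\mathbb EK_2+\eta T$. It follows that $\mathbb EK_2\le112\eta T$ and $\Lambda\le21\eta T$.

A query forgoes no information at lead zero, $J$ at lead one, and at most $\log2$ otherwise. Therefore

$$-\Lambda\le\tfrac12TI_2-U\le\mathbb EK_2\log2,$$

which proves (4).

**The exact range.** If $T\le N$, the term $\eta T$ is absent. Then $\mathbb EK_2=\Lambda=0$ and $U=TI_2/2$. Equality holds in the bounds above, so strict monotonicity of $\Phi$ forces $T_i=2i$ almost surely. Every odd query is thus at lead zero, and the next query repeats that bit.

Suppose the policy, with positive probability, switches away from a bit after a tie. With positive conditional probability, the unread reports of that bit would keep its lead below two through the deadline. Its spell then collects strictly less than the sum defining $\Phi$, and on other paths it collects no more. This contradicts equality. The policy is therefore win-by-two, which completes Proposition 1. ∎

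### D.3 The order of the exact range

For even $T\ge4$, win-by-two has positive probability of first reaching lead two after $T-2$ queries. It then spends the last two queries on a fresh pair and earns $J$. By (A.4), one more query of the old bit earns at least $(T/2)\,\mathrm{kl}(p_2,p_1)$. Win-by-two is thus suboptimal once

$$T>\frac{2J}{\mathrm{kl}(p_2,p_1)}\sim\frac{2\log2}{(1-\log2)\,q}\qquad(q\to0).$$
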